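# A Penalty Proof of the Optimality Theorems for Dynamic Inequality Generation

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghaddar, Vera, and Anjos proposed an inequality generation scheme for minimizing a polynomial of degree at most $d$ over $D\cap\{-1,1\}^n$, with $D$ compact. They proved that the scheme can stop only at the optimal value, provided that its cone of certificates contains all polynomials of degree at most $d$ that are non-negative on $D$, and that either $d\ge4$, or $d\ge2$ and $D\subseteq[-1,1]^n$. We prove both cases by one short penalty argument. It shows that under these assumptions the first relaxation is already exact, so the stopping condition is not needed. We also shorten the proof that the polyhedral variant terminates when each generated inequality enters the subproblem that produced it with a constant multiplier, or does not enter it. An example shows that termination can fail without this restriction.

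**Keywords** Binary polynomial programming · Inequality generation · Penalty functions · Lift-and-project

## 1 Introduction

A binary polynomial program asks for the minimum of a polynomial over the vertices of a cube that satisfy given polynomial inequalities. The sum-of-squares relaxations of Lasserre [6] and Parrilo [7] bound this minimum from below, and they are tightened by raising the degree of the certificates. Ghaddar, Vera, and Anjos [3] keep the degree fixed and add valid polynomial inequalities one at a time. Their scheme for the binary case, DIGS-B, extends the lift-and-project method of Balas, Ceria, and Cornuéjols [2].

The main guarantee for DIGS-B is [3, Theorems 1 and 2, Corollary 1], recalled in Section 1.2. It gives conditions under which the bound at stopping is optimal. The proof in [3], which is the only one we know of, has three steps. It describes a section of a dual cone as the convex hull of moment vectors. It then decomposes an optimal dual solution into atoms by Carathéodory's theorem. Finally, it uses the subproblems to show that the atoms are binary, with a separate Cauchy–Schwarz argument when $D$ is not contained in the cube.

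In this paper we replace these steps by the fact that a continuous function on a compact set is bounded. The key observation is that the cone of certificates already contains every real multiple of a penalty function for the binary constraints. The penalty can therefore be added to the objective at no cost.

The penalty idea is classical. Raghavachari [10] used a concave quadratic penalty for 0-1 programs. Penalties are used to analyze conic relaxations of polynomial programs by Kim, Kojima, and Waki [5] and by Arima, Kim, Kojima, and Toh [1]. The closest result is due to Peña, Vera, and Zuluaga [8] (see also [9, Proposition 1]). In the notation below, it says that for compact $D$ and $q\in\mathcal P_d(D)$, the cone $\mathcal P_d(D\cap q^{-1}(0))$ is the closure of $\mathcal P_d(D)+q\,\mathbf R_{d-\deg q}[x]$. Our Theorem 1 could also be derived from that identity, but we do not use it. Our contribution is to show that a direct penalty estimate gives the optimality theorems of [3], with one hypothesis fewer.

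The rest of this section fixes notation. Section 2 contains the proof of optimality. Section 3, which is independent of Section 2, treats the finite termination result [3, Theorem 3].

### 1.1 Binary Polynomial Programs

Let $\mathbf R_k[x]$ be the space of real polynomials of degree at most $k$ in $x_1,\dots,x_n$. In this space, let $\Sigma_k$ be the cone of sums of squares and $\mathcal P_k(A)$ the cone of polynomials non-negative on a set $A$. Define the subspace
$$\mathcal I_k=\sum_{j=1}^n(1-x_j^2)\,\mathbf R_{k-2}[x].$$
Spaces and cones with a negative index are $\{0\}$.

Given $D\subseteq\mathbb R^n$ and $f\in\mathbf R_d[x]$, put
$$S=D\cap\{-1,1\}^n,\qquad \rho=\min_{x\in S}f(x),$$
with $\rho=+\infty$ if $S$ is empty. Fix $r\ge d$; this is $r_0$ in [3]. A convex cone $\mathcal K\subseteq\mathbf R_r[x]$ defines a *master problem* and its dual, with values
$$\nu(\mathcal K)=\sup\{\lambda: f-\lambda\in\mathcal K\},\qquad
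\nu^*(\mathcal K)=\inf\{\langle f,Y\rangle: \langle 1,Y\rangle=1,\ Y\in\mathcal K^*\}.$$
Here $\mathcal K^*$ is the set of linear functionals on $\mathbf R_r[x]$ that are non-negative on $\mathcal K$. Applying a feasible $Y$ to $f-\lambda\in\mathcal K$ gives weak duality, $\nu(\mathcal K)\le\nu^*(\mathcal K)$.

### 1.2 The Scheme DIGS-B

The input of DIGS-B is a finite set $G$ of polynomials describing $S$, with $1\in G$. In particular $G$ is *valid*, meaning that its elements are non-negative on $S$. The master problem uses the cone
$$\mathcal Q_G=\sum_{g\in G}g\,\Sigma_{r-\deg g}+\mathcal I_r.$$
For a convex cone $\mathcal K\subseteq\mathbf R_r[x]$, let
$$\mathcal C_j(\mathcal K)=\Big(\tfrac{1+x_j}{2}\,\mathcal K+\tfrac{1-x_j}{2}\,\mathcal K+(1-x_j^2)\,\mathbf R_{r-1}[x]\Big)\cap\mathbf R_r[x].$$
Each iteration takes an optimal dual solution $Y$ of the master and solves, with $\mathcal K=\mathcal Q_G$, the *subproblems*
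$$\min\{\langle p,Y\rangle: p\in\mathcal C_j(\mathcal K),\ \|p\|\le1\},\qquad j=1,\dots,n,\tag{1}$$
where $\|p\|$ is a norm of the non-constant part of $p$. If all $n$ values are zero, the scheme stops. Otherwise a minimizer with negative value is added to $G$.

The optimality theorems use the following assumptions.

- **(A)** $D$ is compact, and either $d\ge2$ and $D\subseteq[-1,1]^n$, or $d\ge4$.
- **(B)** $\mathcal P_d(D)\subseteq\mathcal Q_G\cap\mathbf R_d[x]\subseteq\mathcal P_d(S)$.

Theorems 1 and 2 of [3], one for each case of (A), state that $\nu^*(\mathcal Q_G)=\rho$ if (A) and (B) hold and all subproblems (1) have value zero.

## 2 Optimality

Sums of squares play no role in the argument, so we state it for a general cone.

**Theorem 1** *Assume (A), and let $\mathcal K$ be a convex cone with $\mathcal P_d(D)+\mathcal I_d\subseteq\mathcal K\subseteq\mathcal P_r(S)$. Then $\nu(\mathcal K)=\nu^*(\mathcal K)=\rho$.*

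*Proof* In the first and second case of (A), respectively, let
$$q=\sum_{j=1}^n(1-x_j^2)\qquad\text{or}\qquad q=\sum_{j=1}^n(1-x_j^2)^2 .$$
In both cases $q\in\mathcal I_d$, $q=0$ on $S$, and $q>0$ on $D\setminus S$.

Fix a real $\lambda<\rho$. The compact set $A=\{x\in D:f(x)\le\lambda\}$ does not meet $S$. Hence $(\lambda-f)/q$ is continuous on $A$, and is bounded above there by some $M\ge0$. The polynomial $f-\lambda+Mq$ is non-negative on $A$ by the choice of $M$, and on $D\setminus A$ because there $f>\lambda$ and $q\ge0$. Therefore
$$f-\lambda=(f-\lambda+Mq)-Mq\in\mathcal P_d(D)+\mathcal I_d\subseteq\mathcal K.$$
This gives $\rho\le\nu(\mathcal K)\le\nu^*(\mathcal K)$. Evaluation at any point of $S$ is dual feasible, so $\nu^*(\mathcal K)\le\rho$. □

The next corollary contains [3, Theorems 1 and 2, Corollary 1].

**Corollary 1** *Let $G$ be an input of DIGS-B, and assume (A) and (B). Then $\nu(\mathcal Q_G)=\nu^*(\mathcal Q_G)=\rho$, whatever the values of the subproblems. The same holds at every later iteration.*

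*Proof* The cone $\mathcal Q_G$ contains $\mathcal I_d$ by definition and $\mathcal P_d(D)$ by (B). It lies in $\mathcal P_r(S)$ because $G$ is valid. So Theorem 1 applies. Every element of $\mathcal C_j(\mathcal Q_G)$ is non-negative on $S$, so these inclusions persist when one is added to $G$. □

*Remark 1* The printed statements of [3, Theorems 1 and 2] list (B) but do not repeat that $G$ describes $S$. The equalities $\nu(\mathcal Q_G)=\nu^*(\mathcal Q_G)=\rho$ hold under (A) and (B) even if $G$ is not valid. Indeed, Theorem 1 applied to $\mathcal Q_G\cap\mathbf R_d[x]$ gives $\rho=\nu(\mathcal Q_G)\le\nu^*(\mathcal Q_G)$. The inequality $\nu^*(\mathcal Q_G)\le\rho$ is taken as immediate in [3]. It needs an argument only when $r>d$ and $G$ is not valid. This case never arises in DIGS-B, and we cover it in the Appendix.

## 3 Finite Termination

The variant DIGS-B\* [3, Algorithm 5] replaces $\mathcal Q_G$ by the polyhedral cone
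$$\widehat{\mathcal Q}_G=\sum_{g\in G}g\,\mathcal T_{r-\deg g}+\mathcal I_r.$$
We read the multiplier cone $\mathcal T_k$ in [3] as the cone generated by the products of at most $k$ factors $1\pm x_i$. Theorem 2 below uses only that $\mathcal T_k$ is finitely generated, that $1\in\mathcal T_k\subseteq\mathbf R_k[x]$, and that $\mathcal T_0=\mathbb R_+$.

Call a polynomial added by subproblem $j$ a *cut of index $j$*. Let $G^j$ consist of $G$ and the cuts of index at most $j$ generated so far. An iteration of DIGS-B\* has three steps.

1. Take an optimal dual solution $Y$ of the master problem for $\widehat{\mathcal Q}_{G^n}$.
2. For each $j$, solve (1) with $\mathcal K=\mathcal K_j$, specified below, and with the $\ell_1$ norm of the non-constant coefficients.
3. Stop if no value is negative. Otherwise take the largest $j$ with negative value, and add an optimal extreme point of that subproblem as a cut.

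The description in [3] allows three readings of $\mathcal K_j$.

- **(a)** $\mathcal K_j=\widehat{\mathcal Q}_{G^{j-1}}$. This follows the text before the algorithm, where a subproblem uses only cuts of lower index.
- **(b)** $\mathcal K_j=\widehat{\mathcal Q}_{G^{j}}$, with every cut counted as having degree $r$, so that its multiplier is a constant. This matches the termination proof in [3], which accounts only for constant multiples of a new cut.
- **(c)** $\mathcal K_j=\widehat{\mathcal Q}_{G^{j}}$, with every cut given its actual degree.

We prove termination under (a) and (b). Under (c) the unrestricted statement is false, as Example 1 shows.

The choice of a least index in the proof is taken from [3], and goes back to Balas, Ceria, and Cornuéjols [2] and Jeroslow [4]. The simplification is the next lemma, a polynomial form of the disjunctive description of lift-and-project in [2]. It replaces the identities and degree estimates used in [3].

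**Lemma 1** *Let $\mathcal K\subseteq\mathbf R_r[x]$ be a convex cone. A polynomial $p\in\mathbf R_r[x]$ lies in $\mathcal C_j(\mathcal K)$ if and only if it agrees with some $p^+\in\mathcal K$ on the hyperplane $x_j=1$ and with some $p^-\in\mathcal K$ on the hyperplane $x_j=-1$.*

*Proof* For necessity, substitute $x_j=\pm1$ in the definition. For sufficiency, $p-\frac{1+x_j}2p^+-\frac{1-x_j}2p^-$ has degree at most $r+1$ and vanishes on both hyperplanes. So it lies in $(1-x_j^2)\mathbf R_{r-1}[x]$. □

**Theorem 2** *Under (a) or (b), every run of DIGS-B\* is finite. Under (c), every run with only finitely many cuts of degree less than $r$ is finite.*

*Proof* Suppose that such a run is infinite, and let $j$ be the least index used infinitely often. From some iteration on, $\mathcal K_j$ can change only by the addition of a ray $\mathbb R_+p$ with $p\in\mathcal C_j(\mathcal K_j)$. By Lemma 1, this changes neither the restrictions of $\mathcal K_j$ to $x_j=\pm1$ nor the cone $\mathcal C_j(\mathcal K_j)$. All later cuts of index $j$ are therefore extreme points of one fixed polyhedron, so one of them is repeated. This is impossible, since $Y$ is negative on the new cut and non-negative on all earlier cuts. □

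### 3.1 Example

*Example 1* We construct an infinite run under (c), for a suitable choice of optimal dual solutions. Let $n=4$ and $r=d=2$, and put
$$u=x_1+x_2+x_3,\qquad e=x_1x_2+x_1x_3+x_2x_3,\qquad h=4-3u+e,\qquad p_c=1+c-u.$$
Take $f=-u$ and $G=\{1,\ p_1,\ h+1+x_4,\ h+1-x_4\}$, which describes $S=\{x\in\{-1,1\}^4:u\le1\}$.

For $0<c\le1$ let $\mathcal K(c)=\widehat{\mathcal Q}_{G\cup\{p_c\}}$. The run starts at $\mathcal K(1)$, and every $p_t$ with $t>c$ is redundant in the presence of $p_c$. It is enough to show that one iteration can lead from $\mathcal K(c)$ to $\mathcal K(c')$, where $c'=4c/(8-c)\in(0,c)$.

Below, $i,k,l$ are distinct indices in $\{1,2,3\}$, and $\equiv$ denotes equality modulo $\mathcal I_2$. Let $Y(a,b)$ be the functional that vanishes on $\mathcal I_2$, $x_4$ and $x_ix_4$, and takes the values $1$, $(1+a)/3$ and $(b-1)/3$ on $1$, $x_i$ and $x_ix_k$, respectively.

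| Row | $p$ | $3\langle p,Y(a,b)\rangle$ |
|---|---|---|
| 1 | $(1-x_i)(1-x_k)$ | $b-2a$ |
| 2 | $(1+x_i)(1-x_k)$ | $4-b$ |
| 3 | $(1+x_i)(1+x_k)$ | $4+2a+b$ |
| 4 | $p_c(1-x_i)$ | $c(2-a)+2(b-2a)$ |
| 5 | $p_c(1+x_i)$ | $4c-(2-c)a-2b$ |
| 6 | $h$ | $3(b-3a)$ |
| 7 | $(1+x_i)(1\pm x_4)$ | $4+a$ |
| 8 | $(1-x_i)(1\pm x_4)$ | $2-a$ |
| 9 | $p_c(1\pm x_4)$ | $3(c-a)$ |
| 10 | $h+1\pm x_4$ | $3(1+b-3a)$ |

Modulo $\mathcal I_2$, the rows other than row 6 generate $\mathcal K(c)$, and rows 1–6 generate its restriction to either hyperplane $x_4=\pm1$.

*The master problem.* Let $a=4c/(6-c)$ and $Y=Y(a,2a)$. Since $0<a<c\le1$, the table shows that $Y$ is dual feasible. Put
$$w=\sum_i p_c(1+x_i)\equiv3c-(2-c)u-2e.$$
Then $w+2\sum_{i<k}(1-x_i)(1-x_k)\equiv(6-c)p_a$, so $p_a=f+1+a\in\mathcal K(c)$. As $\langle p_a,Y\rangle=0$, the functional $Y$ is optimal.

*A cut of index 4.* We have $w+2h\equiv(8-c)p_{c'}$. By Lemma 1, $p_{c'}/3$ is feasible for subproblem 4. Its value is $-\delta$, where $\delta=(a-c')/3>0$.

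*This cut is the unique minimizer.* For $\eta\in\mathbb R^3$ with $\sum_i\eta_i=0$, obtain $Z_\eta$ from $Y(c',3c')$ by adding $\eta_i$ to its value on $x_i$ and subtracting $(1+c)\eta_i$ from its value on $x_kx_l$. Then $Z_\eta$ vanishes on rows 5 and 6, and for small $\eta$ it is positive on rows 1–4. Its value on any $p\in\mathbf R_2[x]$ is the average of its values on the two restrictions of $p$ to $x_4=\pm1$. So for small $\eta$ it is non-negative on $\mathcal C_4(\mathcal K(c))$.

The functional $Y-Z_0$ equals $\delta$ on each $x_i$, equals $-(1-c/2)\delta$ on each $x_ix_k$, and vanishes on all other monomials. Hence every feasible $p$ satisfies
$$\langle p,Y\rangle\ge\langle p,Y-Z_0\rangle\ge-\delta.$$
Equality forces $\langle p,Z_0\rangle=0$ and $p=\theta_0-\sum_i\theta_ix_i$ with $\sum_i\theta_i=1$. Then $0\le\langle p,Z_\eta\rangle=-\sum_i\theta_i\eta_i$ for all small $\eta$ with zero sum. Thus $\theta_1=\theta_2=\theta_3=1/3$ and $p=p_{c'}/3$.

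A unique minimizer is an extreme point, and 4 is the largest index. So the algorithm adds $p_{c'}/3$. This cut is linear, so under (c) the next cone is $\mathcal K(c')$, as required.

## 4 Conclusion

Under assumptions (A) and (B), a penalty estimate shows that the first master problem of DIGS-B is exact. This proves the optimality theorems of [3] without moment representations and without the subproblems. It also shows that a guarantee which explains the benefit of the generated inequalities must start from a weaker assumption than $\mathcal P_d(D)\subseteq\mathcal Q_G$.

For DIGS-B\*, finiteness follows from restricting to the hyperplanes $x_j=\pm1$, as long as cuts enter their own subproblem with constant multipliers or not at all. With polynomial multipliers an infinite run is possible.

## Appendix

The following lemma completes Remark 1. It is not needed when $G$ is valid.

**Lemma 2** *Let $G$ be any finite set of polynomials with $1\in G$, and let $r>d$. If $\mathcal Q_G\cap\mathbf R_d[x]\subseteq\mathcal P_d(S)$, then $\nu^*(\mathcal Q_G)\le\rho$.*

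*Proof* Write $\mathcal Q_G=\mathcal Q_0+P$, where $P$ is the cone generated by the elements of $G$ of degree $r$, and $\mathcal Q_0$ is the sum of the remaining terms. We first show that
$$\text{if } v\in\mathbf R_{r-1}[x]\cup\mathcal Q_0,\text{ then } t\pm v\in\mathcal Q_0\text{ for all large } t.\tag{2}$$
For monomials $m,m'$ of degree at most $k$ we have $1\pm mm'-\frac12(m\pm m')^2\in\mathcal I_{2k}$. So $t\pm v\in\Sigma_{2k}+\mathcal I_{2k}$ for $v\in\mathbf R_{2k}[x]$ and large $t$. Taking $k=\lfloor r/2\rfloor$ gives (2) on $\mathbf R_{r-1}[x]$. If $g\in G$, $\deg g<r$ and $\sigma\in\Sigma_{r-\deg g}$, then $t'-g\sigma=g(t-\sigma)+(t'-tg)\in\mathcal Q_0$ when $t$ and then $t'$ are large. This gives (2) on $\mathcal Q_0$.

We use [11, Theorem 20.2]: if a non-empty polyhedron misses the relative interior of a non-empty convex set, then some hyperplane separates the two and does not contain the convex set.

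Assume $\rho<\infty$ and let $\lambda>\rho$. By hypothesis the polyhedron $f-\lambda-P$ misses $\mathcal Q_0$. So there are a linear functional $Y$ and a number $\beta$ with $Y\le\beta$ on $f-\lambda-P$, $Y\ge\beta$ on $\mathcal Q_0$, and $Y$ not identically $\beta$ on $\mathcal Q_0$. Since $P$ and $\mathcal Q_0$ are cones, $Y\in\mathcal Q_G^*$ and $\langle f-\lambda,Y\rangle\le\beta\le0$.

If $\langle1,Y\rangle=0$, then by (2) $Y$ vanishes on $\mathcal Q_0$ and on $f-\lambda$. This forces $\beta=0$, contradicting the choice of $Y$. So we can scale $Y$ to have $\langle1,Y\rangle=1$, and then $\nu^*(\mathcal Q_G)\le\langle f,Y\rangle\le\lambda$. Letting $\lambda\downarrow\rho$ completes the proof. □
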